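# TD(λ) with Neural Networks Can Lack Nontrivial Fixed Points and Can Follow Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a linear representation, TD(λ) converges when it is trained on the sequences of an absorbing Markov chain. This paper shows two ways in which this fails for ordinary fully connected networks, for every λ < 1.

First, there is a single chain, whose states are the points of a disc, on which every fixed point of TD(λ) makes the same prediction everywhere. This holds for every rectifier, tanh or logistic network with at least two inputs, whatever its depth and width. With the usual decreasing learning rates, and from any initial weights, the weights almost surely either fail to converge or converge to a network that ignores its input. For rectifier networks with a linear output, fitted TD(λ) with exact or asymptotically exact regressions never converges on this chain.

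Second, even on finite chains whose values can be represented exactly, TD(λ) can imitate any smooth dynamical system. The mean update of one tanh unit can approximate any smooth vector field, up to a positive factor, on any compact subset of an open half-space of weights. In any tanh or logistic network with $d\ge 2$ inputs, $d-1$ of the predictions can be made to track any smooth flow in a certain box with high probability. This last construction needs large inputs, small learning rates and a particular open set of initial weights.

**Keywords.** Reinforcement learning, temporal differences, neural networks, fixed points, dynamical systems

## 1. Introduction

A system that predicts the outcomes of long sequences rarely has room to store a separate prediction for each state. It must share parameters between states, and usually does so with a neural network. Temporal difference (TD) methods (Sutton, 1988) have been used to train such networks at least since Tesauro (1992). It is natural to ask whether this training settles down in the most favorable circumstances, in which there are no actions to choose and states are trained just as often as they occur.

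For linear representations it does. Dayan (1992) proved convergence in the mean for general λ, and remarked that richer representations would need proofs of their own. He also located the difference between TD(λ) and least mean squares (LMS), which is TD(1). The matrix governing the mean update is not symmetric, and so the update is not a gradient. With linearly dependent state vectors, TD(λ) then converges to a different answer from LMS, but it still converges. Dayan and Sejnowski (1994) and Tsitsiklis and Van Roy (1997) went on to establish convergence with probability one.

This paper shows what the same asymmetry can do to a network. On one simple chain with a continuum of states, it removes every nontrivial fixed point of every rectifier or sigmoid network. The obstruction lies in the equations that TD(λ) is trying to solve, so a better method of solving them cannot help. On suitable finite chains, where an exact solution does exist, the asymmetry allows sigmoid networks to imitate arbitrary flows instead of finding it.

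The closest earlier result is the example of Tsitsiklis and Van Roy (1997), in which TD(0) diverges on a three-state chain. Their approximator is a one-parameter spiral designed for that chain, and Brandfonbrener and Bruna (2020) extended the construction to other irreversible chains. Boyan and Moore (1995) observed failures of networks in experiments on control, and de Farias and Van Roy (2000) showed that approximate value iteration can lack fixed points when it maximizes over actions. Here the networks are the standard ones and the task is pure prediction.

Positive results for nonlinear approximators need further conditions. These include reversibility (Ollivier, 2018), good conditioning (Brandfonbrener & Bruna, 2020), great width with weights confined near their initial values (Cai, Yang, Lee & Wang, 2019), and lazy or infinite-width limits (Agazzi & Lu, 2022). Maei et al. (2009) changed the algorithm so that it descends an objective whose zeros are the TD fixed points. I know of no earlier proof that standard networks can lack nontrivial fixed points in on-policy prediction, or that their TD dynamics can be arbitrary.

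Several of the ideas used come from elsewhere. Drift along the orbits of a symmetry is familiar in dynamics (Krupa, 1990), and symmetries of networks are known to constrain their gradients (Kunin et al., 2021). Smale (1976) and Andrade, Frongillo and Piliouras (2021) proved that competing species and learning in games, respectively, can imitate arbitrary flows. The duality argument of section 3 follows Cybenko (1989). Auer, Herbster and Warmuth (1996) used inputs of very different sizes to give a single unit many local minima.

The next section proves the result about fixed points. Section 3 proves the results about dynamics, first for one unit and then for networks.

## 2. Fixed points

Consider the following absorbing chain, which will be called the *wheel*. Fix $0<\gamma<1$. A sequence starts at a point $x$ drawn uniformly from the unit disc. At each step, with probability $\gamma$, the point turns anticlockwise about the origin through an independent exponentially distributed angle of mean one. Otherwise the chain absorbs, with terminal value

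$$\zeta(x)=\begin{cases}1&\text{if }|x|^2>1/2,\\0&\text{otherwise.}\end{cases}$$

The radius never changes, so the ideal prediction is $\zeta$ itself. A constant prediction has mean squared error at least $1/4$, whereas a large enough network can make the error as small as desired.

Any nonconstant fit by one of the networks considered below is slightly out of round. Rotating its first-layer weights gives another fit of exactly the same quality. LMS is indifferent between these, but TD(λ) turns out always to push them around in the same direction.

### 2.1. The fixed point theorem

A *network* here is fully connected and feed-forward, with biases, $d\geq2$ inputs, and one or more hidden layers of any finite widths. It has one output $V_w(x)$, which is linear or logistic. In a *rectifier* network the hidden units compute $\max(t,0)$. In a *sigmoid* network they all compute $\tanh t$, or all compute the logistic function.

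The vector $w$ contains all the weights and biases, and all of them are trained. The symbol $\nabla$ denotes the gradient in $w$ returned by back-propagation, with any fixed value for the slope of a rectifier at zero. On the wheel, inputs beyond the first two are set to zero.

Given a sequence $x_1,\dots,x_m$ with terminal value $z$, the TD(λ) update, in the form due to Watkins (1989), is

$$H(w)=\sum_{t=1}^m[G_t-V_w(x_t)]\nabla V_w(x_t),\qquad G_t=(1-\lambda)\sum_{r=1}^{m-t}\lambda^{r-1}V_w(x_{t+r})+\lambda^{m-t}z. \tag{1}$$

As in Dayan (1992), the sequences are independent and the weights change after each one:

$$w_{n+1}=w_n+\alpha_nH_n(w_n).$$

The learning rates $\alpha_n\ge0$ are deterministic. The *mean update* is $F(w)=\mathbb E[H(w)]$, and a *fixed point* is a zero of $F$. With a logistic output, the *cross-entropy version* of the rule replaces $\nabla V_w$ by the gradient of the net input to the output unit (compare Maystre et al., 2025).

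Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$ under the uniform distribution on the disc. For a prediction function $V$, define $TV(x)=\mathbb E[G_t\mid x_t=x]$.

**Theorem F** *Let $0\le\lambda<1$, and train any rectifier or sigmoid network on the wheel.*

*(a) At every fixed point, $V_w$ is constant on the disc.*

*(b) Suppose that $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. From any initial weights, with probability one, either $w_n$ does not converge, or it converges to weights for which $V_w$ is constant on the disc.*

*Parts (a) and (b) also hold for the cross-entropy version.*

*(c) Let $V_0,V_1,\dots$ be functions computed by one rectifier network with a linear output, such that*

$$\|V_{n+1}-TV_n\|-\inf_w\|V_w-TV_n\|\longrightarrow0 .$$

*Then $V_n$ does not converge in $L^2$.*

Part (c) describes fitted TD(λ), in which the targets are frozen until a regression on them is complete. The constant alternative in (a) cannot be removed. Setting everything except the output bias to zero, and choosing that bias to predict $1/2$, always gives a fixed point.

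### 2.2. Radial functions

Call a function *radial* if it equals a function of $|x|$ almost everywhere on the disc.

**Lemma 1** *A radial function computed by a rectifier or sigmoid network is constant. So is a radial $L^2$ limit of functions computed by one rectifier network with a linear output.*

*Proof.* The sigmoid case is proved in the appendix. For rectifiers, the logistic function is one-to-one, so it is enough to prove the statement about limits.

Each function in the sequence is affine on the cells into which some $N$ lines cut the disc, where $N$ depends only on the architecture. This follows by induction over the layers, since each new unit adds at most one line for each existing cell. The lines meeting the closed disc form a compact set. Pass to a subsequence along which they converge.

Any closed ball inside an open cell of the limiting arrangement eventually lies in a single cell. The limit function is therefore affine on that ball, and hence on the whole cell. An affine function that is radial on an open set is constant there.

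Every circle about the origin with radius in $(0,1)$ meets an open cell, since finitely many lines cannot cover it. As a function of the radius, the limit is thus almost everywhere constant near each point of $(0,1)$. It is therefore constant. ∎

### 2.3. The proof of theorem F

The strategy is to calculate the component of the mean update in the direction that rotates the first layer.

Let $R_\theta=e^{\theta J}$ be rotation through $\theta$, and let $\partial V(x)$ be the derivative of $V(R_\theta x)$ at $\theta=0$. Define

$$\beta=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad b=\frac1{1-\gamma\lambda},\qquad PV(x)=\frac1b\int_0^\infty V(R_\theta x)e^{-\theta/b}\,d\theta .$$

The chain survives $r$ further steps with probability $\gamma^r$. The prediction $r$ steps ahead therefore has expected weight $\beta(1-\gamma\lambda)(\gamma\lambda)^{r-1}$ in $G_t$. A geometric sum of independent exponential angles is exponential, and here its mean is $b$. Also, every state in a sequence is uniform on the disc, and the expected length is $1/(1-\gamma)$. Hence

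$$TV=\beta PV+(1-\beta)\zeta,\qquad F(w)=\frac{\langle TV_w-V_w,\nabla V_w\rangle}{1-\gamma}. \tag{2}$$

On the $k$th angular Fourier mode, $\partial$ multiplies by $ik$ and $P$ multiplies by $1/(1-ikb)$. Thus, for every $V\in L^2$,

$$\partial PV=\frac{PV-V}{b}. \tag{3}$$

Let $V^{(k)}$ be the $k$th mode of $V$, and let $\bar V=V^{(0)}$ be its average over rotations. Since $b\ge1$,

$$\langle V,V-PV\rangle=\sum_k\frac{k^2b^2}{1+k^2b^2}\|V^{(k)}\|^2\ \geq\ \tfrac12\|V-\bar V\|^2 . \tag{4}$$

Let $W$ be the matrix of weights from the first two inputs to the first hidden layer. Replacing $W$ by $WR_\theta$ replaces $V_w(x)$ by $V_w(R_\theta x)$. Let $Z(w)$ be the vector with entries $WJ$ in the positions of $W$, and zeros elsewhere. For every $w$, the chain rule gives

$$Z(w)\cdot\nabla V_w(x)=\partial V_w(x)\quad\text{for almost every }x. \tag{5}$$

This is also valid for rectifiers. Along a circle, the net input $t(\theta)$ of any unit is Lipschitz, and $t'(\theta)=0$ almost everywhere on the set where $t(\theta)=0$. So the chain rule holds almost everywhere, whatever slope is assigned at zero.

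Now substitute (5) into (2). The terms $\langle V_w,\partial V_w\rangle$ and $\langle\zeta,\partial V_w\rangle$ vanish, since each integrates a derivative around circles. Integrating the remaining term by parts, and using (3) and (4), gives

$$Z(w)\cdot F(w)=\kappa\langle V_w,V_w-PV_w\rangle\ \ge\ \frac\kappa2\|V_w-\bar V_w\|^2,\qquad\kappa=\frac{\gamma(1-\lambda)}{1-\gamma}>0. \tag{6}$$

*Part (a).* If $F(w)=0$, then $V_w$ is radial by (6), and so constant by lemma 1.

*Part (b).* On a bounded set of weights, $|H(w)|$ is at most a constant times the length of the sequence. So $F$ and the second moment of $H$ are locally bounded. Stop the martingale $\sum\alpha_n[H_n(w_n)-F(w_n)]$ when the weights first leave a ball. The stopped martingale is bounded in mean square, and so converges. Taking balls of every integer radius shows that the martingale converges almost surely on the event that the weights are bounded.

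On the event that $w_n$ has a limit $w_\infty$, it follows that $\sum\alpha_nF(w_n)$ converges almost surely. Since $Z$ is continuous and $F$ is locally bounded,

$$Z(w_\infty)\cdot F(w_n)=Z(w_n)\cdot F(w_n)+o(1)\longrightarrow\kappa\langle V_{w_\infty},V_{w_\infty}-PV_{w_\infty}\rangle .$$

This uses the continuity of the middle expression in (6), and does not require $F$ to be continuous. As $\sum\alpha_n=\infty$, the limit must be zero. So $V_{w_\infty}$ is radial, and hence constant.

*The cross-entropy version.* Let $h(v)=v\log v+(1-v)\log(1-v)$. The rule uses $\nabla h'(V_w)$ in place of $\nabla V_w$, and the same calculation gives

$$Z\cdot F=\kappa\langle h'(V),V-PV\rangle=\kappa\,\mathbb E\big[h(V^+)-h(V)-h'(V)(V^+-V)\big].$$

Here $V^+=V(R_\theta x)$, with $\theta$ exponential of mean $b$, and the second equality uses $\mathbb Eh(V^+)=\mathbb Eh(V)$. This expression is continuous in $w$. By strict convexity it is positive unless $V$ is radial. The proofs of (a) and (b) therefore apply.

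*Part (c).* Suppose that $V_n\to V$, and let $\mathcal M$ be the closure in $L^2$ of the functions computed by the network. By continuity, $V$ is a nearest point of $\mathcal M$ to $TV$. Rotations preserve both $\mathcal M$ and the norm, so $\langle V,(TV)\circ R_\theta\rangle$ is greatest at $\theta=0$. By (3), its derivative there is $(\beta/b)\langle V,PV-V\rangle$. By (4) and lemma 1, $V$ is a constant $c$.

Write $x^{(1)}$ for the first input. The network can compute every linear combination of $1$ and $\max(x^{(1)},0)$. So the residual $Tc-c=(1-\beta)(\zeta-c)$ is orthogonal to both functions. The first condition gives $c=1/2$. However,

$$\langle\zeta-\tfrac12,\max(x^{(1)},0)\rangle=\tfrac1\pi\langle\zeta-\tfrac12,|x|\rangle>0,$$

which is a contradiction. ∎

### 2.4. The scope of the example

The factor $1-\lambda$ in (6) is the reason that LMS escapes. Multiplying the mean update by an invertible matrix does not change its zeros. Weight decay does not restore a nonconstant fixed point either, since $Z(w)\cdot w=0$.

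*Both alternatives occur.* Constant fixed points were exhibited above. For nonconvergence, take one sigmoid hidden unit with input weights $u$, and a linear output. Define $\mathcal L(w)=\frac12\langle V_w-\zeta,(I-\beta P)(V_w-\zeta)\rangle$. From (2),

$$(1-\gamma)F=-\nabla\mathcal L+\tfrac\beta2\langle(P-P^*)V_w,\nabla V_w\rangle .$$

The last term vanishes if $u=0$. Otherwise, reflection in the line through $u$ fixes $V_w$ and exchanges $P$ with its adjoint $P^*$. So $(P-P^*)V_w$ is odd under this reflection. Every component of $\nabla V_w$ orthogonal to $Z$ is even, and so the last term is parallel to $Z$.

Since $Z\cdot\nabla\mathcal L=0$, the quantity $\mathcal L$ never increases along $\dot w=F(w)$. By (a), no solution that starts below the best value of $\mathcal L$ for a constant predictor can converge. Such starting points exist. Add to the constant $1/2$ a small multiple, of suitable sign, of a unit $\sigma(\epsilon x^{(1)}+t)$ with $\sigma''(t)\neq0$, which is correlated with $\zeta$ for small $\epsilon$.

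*The radius need not be conserved.* Start instead from a standard Gaussian in the plane. After each rotation, multiply the state by $a\in(0,1)$ and add Gaussian noise of covariance $(1-a^2)I$. Let the terminal value be $|x|^2$.

On the complex Hermite polynomial of degree $j$ and angular index $k$, one step of the chain multiplies by $q=\gamma a^j/(1-ik)$. The ideal prediction is still radial. Writing $V^{(j,k)}$ for the corresponding component of $V_w$, the calculation leading to (6) gives

$$Z\cdot F=\frac{1-\lambda}{1-\gamma}\sum_{j,k}\frac{k\operatorname{Im}q}{|1-\lambda q|^2}\,\|V^{(j,k)}\|^2 .$$

Every coefficient with $k\ne0$ is positive. So (a) also holds for this noisy damped oscillator.

*Finite chains inherit the effect on bounded sets of weights.* Fix a sigmoid network and $B,\eta>0$. The weights with $|w|\le B$ for which $V_w$ has variance at least $\eta$ on the disc form a compact set. On it, $Z\cdot F$ is bounded away from zero.

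Round the initial radius, the initial angle and each turn of the wheel to regular grids. This gives a finite absorbing chain. As the grids are refined, its mean update tends to $F$ uniformly for $|w|\le B$, by dominated convergence. A sufficiently fine chain therefore has no fixed point in this set.

## 3. Arbitrary dynamics

Theorem F depends on the network being unable to represent the answer. This section considers finite chains whose values it can represent exactly.

Define a *chain of paths* to consist of finitely many disjoint deterministic paths, one of which is chosen at random at the start of each sequence. Each state has an input vector, and each path has a terminal value. Every nonzero, nonnegative combination of the updates (1) for individual paths is a positive multiple of the mean update of such a chain. Set

$$m_\lambda=\lfloor2/(1-\lambda)\rfloor+1,$$

so that $m_0=3$.

### 3.1. A single unit

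Call a smooth function $f$ *saturating* if $f(0)=0$ and, as $t\to+\infty$, $f(t)$ tends to a limit $\ell\neq0$ and each derivative of $f$ decays exponentially. Consider one unit, $V_w(x)=f(w\cdot x)$, with $w\in\mathbb R^k$.

**Theorem U** *Let $f$ be saturating and $0\le\lambda<1$. Let $K\subset\mathbb R^k$ be compact, and let $\Gamma$ be a nonempty open cone such that $w\cdot x>0$ for all $w\in K$ and $x\in\Gamma$. Let $Y$ be a vector field that is smooth near $K$, and let $r\geq0$ be an integer and $\delta>0$.*

*There is a chain of paths with inputs in $\Gamma$, lengths at most $m_\lambda$ and all terminal values zero, and there is a constant $C>0$, such that $F/C-Y$ and its derivatives up to order $r$ are smaller than $\delta$ on $K$.*

A suitable cone exists whenever $K$ lies in an open half-space bounded by a hyperplane through the origin. Some restriction on $K$ is necessary, since $F(0)=0$, and for tanh the field $F$ is odd.

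The prediction task in theorem U is trivial, since $w=0$ solves it exactly. Nevertheless, taking $r=1$ shows that any behavior in $K$ that persists under small smooth perturbations occurs in the mean dynamics. This includes attracting cycles and hyperbolic strange attractors. Adding $1/2$ to all the predictions and terminal values gives the same result for a logistic unit that is predicting a fair coin.

### 3.2. The proof of theorem U

By a *functional* is meant a finite sum of terms, each of which integrates a partial derivative of its argument against a finite signed measure on $K$. For vector fields, each term acts on one component.

**Lemma 2** *Let $g$ be $f$ or $f^2$. A functional $S$ that vanishes on $w\mapsto g(w\cdot x)$ for every $x\in\Gamma$ vanishes on every function that is smooth near $K$.*

*Proof.* For $0<\operatorname{Re}p<1$, a change of variable gives

$$\int_0^\infty g(s\,w\cdot x)\,s^{-p-1}ds=M(p)\,(w\cdot x)^p,\qquad M(p)=\int_0^\infty g(s)s^{-p-1}ds .$$

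The integral on the left and all its derivatives in $w$ converge absolutely and uniformly on $K$. So $M(p)S[(w\cdot x)^p]=0$.

The function $M$ is analytic in the strip. It is not identically zero, since on the line $\operatorname{Re}p=1/2$ it is the Fourier transform of the nonzero integrable function $g(e^t)e^{-t/2}$. The function $p\mapsto S[(w\cdot x)^p]$ is entire, so it vanishes identically.

For each integer $p\ge0$, the expression $S[(w\cdot x)^p]$ is thus a polynomial in $x$ that vanishes on an open set. Hence $S$ vanishes on every monomial in $w$. Polynomials approximate smooth functions on $K$, together with any finite number of their derivatives. ∎

Write $H[x_1,\dots,x_m]$ for the update (1) along a path with terminal value zero, and write $f_x=f(w\cdot x)$. Suppose that the theorem is false. The Hahn–Banach and Riesz theorems then give a functional $\Lambda$ such that

$$\Lambda(Y)<0,\qquad\Lambda(H[x_1,\dots,x_m])\geq0\quad\text{for all }m\le m_\lambda\text{ and }x_t\in\Gamma. \tag{7}$$

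It suffices to show that the second condition forces $\Lambda$ to vanish. The first stage is to show that it vanishes on gradients.

Fix $x\in\Gamma$ and $q>1$. Consider the path with inputs $sqx,sq^2x,\dots,sq^mx$, and integrate over its scale $s$. Substituting $\theta=sq^t\,w\cdot x$ in the $t$th term of (1) gives

$$\int_0^\infty H[sqx,\dots,sq^mx]\,\frac{ds}s=c_m(q)\,\frac{x}{w\cdot x}, \tag{8}$$

where

$$c_m(q)=-\frac{m\ell^2}2+(1-\lambda)\sum_{t=1}^m\sum_{j=1}^{m-t}\lambda^{j-1}\int_0^\infty f(q^j\theta)f'(\theta)\,d\theta .$$

The exponential decay of the derivatives of $f$ allows $\Lambda$ to pass under the integral in (8). So $c_m(q)\,\Lambda(x/(w\cdot x))\ge0$ for all $m\le m_\lambda$.

For $m=1$ the coefficient is $-\ell^2/2<0$. As $q\to\infty$, each integral in $c_m(q)$ tends to $\ell^2$ by dominated convergence, and so

$$c_m(q)\longrightarrow\ell^2\left(\frac m2-\frac{1-\lambda^m}{1-\lambda}\right).$$

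This is positive for $m=m_\lambda$. Both signs occur, and therefore $\Lambda(x/(w\cdot x))=0$.

Return to (8) with $m=1$. The function $s\mapsto\Lambda(H[sx])$ is continuous and nonnegative, and its integral against $ds/s$ is zero. Hence $\Lambda(H[x])=0$. Since $H[x]=-\frac12\nabla f_x^2$, lemma 2 applies to the functional $\varphi\mapsto\Lambda(\nabla\varphi)$. Thus $\Lambda$ vanishes on all gradients.

The second stage uses paths of length two, for which

$$H[x,y]=(1-\lambda)f_y\nabla f_x-\tfrac12\nabla(f_x^2+f_y^2).$$

By (7), both $\Lambda(f_y\nabla f_x)$ and $\Lambda(f_x\nabla f_y)$ are nonnegative. Their sum is $\Lambda(\nabla(f_xf_y))=0$, so both are zero.

Apply lemma 2 first in $y$ and then in $x$. This gives $\Lambda(\varphi\nabla\psi)=0$ for all smooth $\varphi$ and $\psi$. But $Y=\sum_iY_i\nabla w_i$, and so $\Lambda(Y)=0$, contradicting (7). ∎

### 3.3. Networks

Extra units and layers do not remove this behavior, even though all their weights are free to learn. The result is most naturally stated in terms of predictions.

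**Theorem N** *Take any sigmoid network with $d\geq2$ inputs, and let $k=d-1$. For Lebesgue almost every weight vector $w^\ast$ there is a nonempty open interval $I$ with the following property.*

*Let $0\le\lambda<1$, let $K\subset I^k$ be compact, let $Y$ be a smooth vector field on $\mathbb R^k$, and let $\delta>0$. There are a chain of paths with lengths at most $m_\lambda$, an open set $\mathcal O$ of weights, and constants $C,A>0$ such that the following hold, where $y(w)$ lists the predictions at $k$ particular states of the chain.*

*(a) $V_{w^\ast}$ is the ideal prediction at every state.*

*(b) $\mathcal O$ lies within distance $\delta$ of $w^\ast$, and $y(\mathcal O)\supseteq K$.*

*(c) Suppose that $w_0\in\mathcal O$, $y(w_0)\in K$ and $\sum\alpha_n^2\le A$. With probability at least $1-\delta$, the predictions $y_n=y(w_n)$ satisfy*

$$y_n=y_0+\sum_{j<n}C\alpha_j\,[Y(y_j)+e_j]+e'_n,\qquad|e_j|\le\delta,\quad|e'_n|\le\delta, \tag{9}$$

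*for every $n$ up to and including the first, if any, at which $y_n\notin K$.*

There is no time limit in (c). For example, let $d\geq3$ and choose a circle in $I^k$. Let $K$ be a closed tube around it. In the tube, let $Y$ turn at unit angular speed while contracting linearly towards the circle. Reduce $A$ so that $C\alpha_n\le\delta$, and start within $\delta$ of the circle.

By (9), the points $y_n-e'_n$ take Euler steps along $Y+O(\delta)$. For small $\delta$ they stay within $O(\delta)$ of the circle, so $y_n$ never leaves $K$. Their angle increases by at least $C\alpha_n/2$ at each step. If $\sum\alpha_n=\infty$, then with probability at least $1-\delta$ the predictions go around the circle forever. The size of the circle does not depend on $\delta$.

### 3.4. The proof of theorem N

The chain has two kinds of path. *Driving* paths have very large inputs that saturate all but one of the first-layer units, and so reduce the network to the case of theorem U. *Anchoring* paths have ordinary inputs, and hold the remaining weights near their original values. The anchors rely on the following fact, which is proved in the appendix.

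**Lemma 3** *For almost every weight vector $w^\ast$ of a sigmoid network, the vectors $\nabla V_{w^\ast}(x)$, for $x\in\mathbb R^d$, span the weight space.*

*The effective unit.* Let $u_1,u_2,\dots$ be the input weight vectors of the first hidden layer at $w^\ast$, and let $E=u_1^\perp$. For almost every $w^\ast$, these vectors are nonzero and no two are parallel. So $E$ has a basis $\xi_1,\dots,\xi_k$ such that, for each $j\geq2$, the numbers $u_j\cdot\xi_i$ are nonzero and have a common sign. Let $\Gamma$ be the cone of strictly positive combinations of the $\xi_i$.

Clamp each unit $j\geq 2$ of that layer at the limiting value given by its sign. Let $\Phi(t)$ be the output when unit 1 receives input $t$ in addition to its bias. For each pattern of signs, $\Phi(\infty)-\Phi(-\infty)$ is analytic in the later weights, and is nonzero when they are all positive. So $\Phi$ is nonconstant for almost every $w^\ast$.

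Choose $t_0$ such that $\Phi'(t_0)\ne0$ and $\Phi(t_0)\neq\Phi(\infty)$. Put

$$z^\ast=\Phi(t_0),\qquad f(t)=\Phi(t_0+t)-z^\ast .$$

Then $f$ is saturating. Choose $t_1>0$ such that $f'\ne0$ on $[0,t_1]$, and let $I=z^\ast+f((0,t_1))$. The map

$$\Psi(v)=\big(z^\ast+f(v\cdot\xi_i)\big)_{i=1}^k$$

is a diffeomorphism from $\{v\in E:0<v\cdot\xi_i<t_1\text{ for all }i\}$ onto $I^k$.

*The driving paths.* Choose $\eta>0$ such that the closed $2\eta$-neighborhood of $K$ lies in $I^k$. Let $K_1$ be its inverse image under $\Psi$. Apply theorem U in $E$ to the set $K_1$, the cone $\Gamma$ and the field $(\Psi')^{-1}Y(\Psi)$. This gives finitely many paths with positive weights, whose weighted sum of updates $D(v)$ satisfies

$$|\Psi'(v)D(v)-Y(\Psi(v))|<\delta\quad\text{on }K_1. \tag{10}$$

Add the paths of length one with inputs $\xi_1,\dots,\xi_k$, giving them weights small enough to preserve (10). These provide the $k$ states in the theorem.

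Give all these paths terminal value $z^\ast$, and replace each of their finitely many inputs $\xi$ by

$$x^\epsilon(\xi)=\frac\xi\epsilon+t^\epsilon(\xi)\frac{u_1}{|u_1|^2}.$$

As $\epsilon\to0$, the prediction $V_{w^\ast}(\xi/\epsilon+tu_1/|u_1|^2)$ tends to $\Phi(t)$, locally uniformly in $t$. Since $\Phi'(t_0)\ne0$, the intermediate value theorem provides $t^\epsilon(\xi)\to t_0$ such that $V_{w^\ast}(x^\epsilon(\xi))=z^\ast$ exactly.

*The anchoring paths.* By lemma 3, there are finitely many inputs $x'_l$ whose gradients at $w^\ast$ span the weight space. For each, add a path of length one with terminal value $V_{w^\ast}(x'_l)$ and weight $M$. Their combined update is $-M\nabla L$, where

$$L(w)=\tfrac12\sum_l[V_w(x'_l)-V_{w^\ast}(x'_l)]^2$$

has a positive definite Hessian at $w^\ast$. Let $N$ be the total weight of all the paths, and divide the weights by $N$ to obtain the starting probabilities. Part (a) holds by construction.

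*The mean update.* Write $w=w^\ast+(\epsilon v,s)$. Here $\epsilon v\in E$ is the part of the change in $u_1$ that lies in $E$, and $s$ contains all the remaining orthogonal coordinates.

At $x^\epsilon(\xi)$, the net input of unit 1 is $v\cdot\xi$ plus an affine function of $s$ whose coefficients converge as $\epsilon\to0$. For small $|s|$, every other first-layer unit has a net input of order $1/\epsilon$, with the prescribed sign. Its distance from saturation and its derivatives with respect to the weights are then exponentially small in $1/\epsilon$.

Consequently $V_w(x^\epsilon(\xi))$ converges as $\epsilon\to0$, together with its first derivatives in $(v,s)$, uniformly for $v\in K_1$ and small $|s|$. The limit is smooth, and equals $z^\ast+f(v\cdot\xi)$ at $s=0$.

Let $(D_v,D_s)$ be the weighted sum of the driving updates, with gradients taken in $(v,s)$. These also converge uniformly, and at $\epsilon=0$, $s=0$ the first is $D(v)$. The mean changes in the coordinates, per unit learning rate, are

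$$F_v=\frac1N\left[\frac{D_v}{\epsilon^2}-\frac M\epsilon\nabla_EL\right],\qquad F_s=\frac1N\,[D_s-M\nabla_sL], \tag{11}$$

where $\nabla_EL$ is the component of $\nabla L$ in $E$. With $C=1/(N\epsilon^2)$ and $M$ fixed, it follows that

$$C^{-1}y'(w)F(w)=(\partial y/\partial v)\,D_v+O(\epsilon).$$

Now choose the constants in order, on the region $\mathcal R=\{v\in K_1,\ |s|\le\rho\}$.

1. Choose $\rho<\delta/2$ so small that, at $\epsilon=0$, both $|y-\Psi(v)|<\eta$ and $|(\partial y/\partial v)D_v-Y(y)|<\delta$ on $\mathcal R$. This is possible by (10). Require also that $s\cdot\nabla_sL(w^\ast+(0,s))>0$ for $0<|s|\le\rho$.
2. Choose $M$ so large that, at $\epsilon=0$, $s\cdot F_s<0$ on the compact part of $\mathcal R$ where $|s|\geq\rho/2$.
3. Choose $\epsilon$ so small that $\epsilon|v|<\delta/2$ on $K_1$ and, throughout $\mathcal R$,

$$|y-\Psi(v)|<\eta,\qquad|C^{-1}y'F-Y(y)|<\delta,\qquad s\cdot F_s<0\ \text{ if }|s|\ge\rho/2. \tag{12}$$

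Let $\mathcal O=\{v\in\operatorname{int}K_1,\ |s|<\rho/2\}$. For $y_0\in K$, the map $p\mapsto y_0+p-y(\Psi^{-1}(p),0)$ takes the closed ball of radius $\eta$ about $y_0$ into itself. Brouwer's theorem gives a fixed point, at which $y=y_0$. This proves (b).

*The random updates.* With the chain now fixed, the updates are bounded on $\mathcal R$. Take $A\le 1$, and let $B$ denote constants that do not depend on the learning rates. Let $\tau$ be the first $n$ at which $y_n\notin K$ or $|s_n|>\rho$.

If $w_n\in\mathcal R$ and $y_n\in K$, then $\Psi(v_n)$ is within $\eta$ of $K$. Each step has size at most $B\sqrt A$, so $v_{n+1}\in K_1$ when $A$ is small. By induction, $w_n\in\mathcal R$ for all $n<\tau$.

Define $\varphi(s)=\max(|s|^2-\rho^2/4,\,0)^2$. Its gradient is locally Lipschitz, $\varphi(s_0)=0$, and $\nabla\varphi\cdot F_s\le0$ on $\mathcal R$ by (12). Taylor's theorem gives $\mathbb E[\varphi(s_{\min(n,\tau)})]\le BA$ for all $n$. Hence the probability that $\tau<\infty$ and $|s_\tau|>\rho$ is at most $BA$.

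Similarly, for $n<\tau$,

$$y_{n+1}-y_n=\alpha_ny'(w_n)F(w_n)+\alpha_ny'(w_n)[H_n(w_n)-F(w_n)]+O(\alpha_n^2).$$

By (12), the first term is $C\alpha_n[Y(y_n)+e_n]$ with $|e_n|\le\delta$. The second terms, stopped at $\tau$, form a martingale with variance at most $BA$. By Doob's inequality, the probability that its size ever exceeds $\delta/2$ is at most $BA/\delta^2$. The last terms sum to at most $BA$. Taking $A$ small enough proves (c). ∎

## 4. Conclusions

This paper has shown that the convergence theory of linear TD(λ) does not extend to standard networks for any λ < 1. On the wheel, rectifier and sigmoid networks of every size have no nontrivial fixed point. On suitable finite chains, sigmoid networks that can represent the answer exactly can instead imitate an arbitrary flow.

The two results have different limitations. Theorem F applies to bounded inputs and all initial weights. However, the drift in (6) is measured by the nonradial part of the prediction, which may be small for a large network, so the theorem does not rule out good predictions that keep moving. Nor does it cover architectures with normalization or multiplicative units, some of which compute radial functions exactly. Theorem N gives oscillations of a fixed size, but uses very large inputs and a small set of initial weights.

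It remains open whether one finite chain, exactly representable by a given multilayer network, can prevent convergence with high probability under the usual random initializations.

## Appendix: Sigmoid networks near saturation

As $t\to\pm\infty$, the activation $\sigma(t)$ is a Möbius function of $e^{-c|t|}$, where $c=2$ for tanh and $c=1$ for the logistic function. Suppose that along a line, parametrized by $\tau$, first-layer unit $j$ has net input $a_j\tau+\text{constant}$, with $a_j\neq0$. For large $\tau$ its output is $h_j=\phi_j(e^{-c|a_j|\tau})$, where $\phi_j$ is analytic near zero and $\phi_j'(0)\ne0$.

Any real-analytic function of the vector $h$ is therefore, for large $\tau$, an absolutely convergent series

$$\sum_\nu B_\nu\exp\Big(-c\tau\sum_j\nu_j|a_j|\Big) \tag{13}$$

over vectors $\nu$ of nonnegative integers. Only finitely many of the decay rates lie below any given bound. Once terms with equal rates have been collected, the first surviving term dominates the rest by an exponential factor.

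*The sigmoid case of lemma 1.* If $V_w$ is radial on the disc, then by analyticity it equals $g(|x|)$ on the whole plane. If $g$ is eventually constant, analyticity also makes $V_w$ constant. Suppose that it is not.

Let $u_j$ be the first-layer weight vectors in the plane. Units with $u_j=0$ are constant and can be ignored. For any unit vector $e$ that is not orthogonal to one of the remaining $u_j$, equation (13) applies along the ray $\tau e$. It shows that $g(\tau)-g(\infty)$ is asymptotic to a nonzero multiple of $\exp(-\omega\tau)$. Here $\omega>0$, and $\omega=\mu\cdot e$ for some $\mu$ in the countable set $c\sum_j\mathbb Zu_j$.

The rate $\omega$ is determined by $g$, and so does not depend on $e$. Each $\mu$ satisfies $\mu\cdot e=\omega$ for at most two unit vectors. Only countably many directions are accounted for, which is a contradiction. ∎

*The proof of lemma 3.* Fukumizu (1996) proved a result of this kind for one hidden layer, and Fefferman (1994) proved the closely related identifiability of generic deep networks. A direct proof is given for completeness.

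Assume that the entries of $w^\ast$ are linearly independent over the rationals, as is true almost everywhere. A logistic output only multiplies the gradient by a positive function, so the output can be taken to be linear.

Let $Q_j(x)$ be the derivative of the output with respect to the net input of unit $j$ in the first layer. Let $D(x)$ be a linear combination of the derivatives with respect to the weights and biases of later layers. The claim is that, for polynomials $p_j$, the identity

$$D(x)+\sum_jp_j(x)Q_j(x)=0\quad\text{for all }x \tag{14}$$

forces every $p_j$ and every coefficient of $D$ to vanish. The case of affine $p_j$ says that all the components of $\nabla V_{w^\ast}$ are linearly independent functions, which is the lemma.

Proceed by induction on the number of hidden layers, allowing any number of inputs. With no hidden layer, the first layer is the output unit. Then $Q_1=1$ and there is no $D$, so the claim is immediate.

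Otherwise write the network as $U(h(x))$, where $h$ is the output of the first layer. Then $Q_j=\pi(h_j)\,\partial U/\partial h_j$, where $\pi(h)$ is $1-h^2$ for tanh and $h-h^2$ for the logistic function. Also $D(x)=\tilde D(h)$, where $\tilde D$ is a combination of all the weight derivatives of $U$.

Restrict (14) to a line $x_0+\tau e_1$ parallel to the first input axis, and write $p_j=\sum_ip_{ji}\tau^i$ along it. This gives $\sum_i\tau^iA_i(h)=0$, where

$$A_i(h)=\mathbf 1_{\{i=0\}}\tilde D(h)+\sum_jp_{ji}\,\pi(h_j)\frac{\partial U}{\partial h_j}.$$

Expand each $A_i$ as in (13). The slopes $a_j$ are rationally independent, so different $\nu$ give different decay rates. If any coefficient were nonzero, the least rate that occurs would contribute a nonzero polynomial in $\tau$ times an exponential, and the other terms could not cancel it. So every coefficient vanishes. Each $\phi_j$ is locally invertible, so every $A_i$ vanishes on an open set, and hence everywhere.

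Now regard $U$ as a network with input $h$, first-layer weights $U_{lj}\neq0$, and net-input derivatives $\tilde Q_l$. Then $\partial U/\partial h_j=\sum_lU_{lj}\tilde Q_l$. The part of $\tilde D$ due to that layer is $\sum_l\ell_l(h)\tilde Q_l$, with each $\ell_l$ affine. So $A_i=0$ is an identity of the form (14) for $U$.

By induction, the coefficients of $\tilde D$ for the later layers vanish, and

$$\mathbf 1_{\{i=0\}}\ell_l(h)+\sum_jp_{ji}U_{lj}\pi(h_j)=0\quad\text{for every }l.$$

The coefficient of $h_j^2$ gives $p_{ji}=0$, and then $\ell_l=0$. Since $x_0$ was arbitrary, every $p_j$ vanishes. ∎
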